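# Exact Convergence Thresholds for Continuous Bootstrapped Policy Gradient on Concave Critics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuous bootstrapped policy gradient (BPG), proposed by Zhang and Goh, multiplies each coordinate of a critic's gradient by a positive weight that depends on the sampled action. It was expected to converge to stationary points of the critic. This paper determines how much of that expectation holds for two classes of concave critics. We consider the bandit setting with exact critic gradients, a learned mean, i.i.d. symmetric exploration noise of scheduled width, and diminishing steps that are small relative to the width. With Gaussian exploration, BPG diverges almost surely from every starting point on an explicit concave critic in three dimensions, even if the width is annealed to zero. For Lipschitz critics with a sharp maximum, we find the exact Lipschitz-to-sharpness ratio up to which annealed BPG is guaranteed to converge in all dimensions. For smooth, strongly concave critics and fixed width, we find the exact critical condition number. Above it, the mean dynamics can approximate any smooth flow on a ball, given enough action dimensions. For Gaussian exploration the thresholds are numerically about 9.8 and 164. Each is infinite exactly when the exploration is logistic.

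## KEYWORDS

Reinforcement Learning; Continuous-armed Bandit; Bootstrapped Policy Gradient; Divergence; Isotonic Regression

## 1 INTRODUCTION

An agent that learns while interacting with a person has few samples to spend, so each sample should be informative about many actions. Bootstrapped policy gradient [14] achieves this by raising the probability of a set of better actions and lowering that of a set of worse ones. It was designed for choosing question difficulty in tutoring systems. Its authors also extended it to continuous actions, where the signs of the critic's partial derivatives define the two sets. They argued that this extension converges to stationary points, as deterministic policy gradient (DPG) [11] does, and left a rigorous analysis and comparison for future work. We know of no such analysis.

Related works show that a plausible surrogate gradient can fail. Nota and Thomas [7] showed that dropping a discount factor can produce an update that is not a gradient and that leads to the worst policy. Adam [8] and signSGD [5] fail on certain convex problems. The signSGD example, in which the iterates cannot move along a nonsmooth ridge, is the closest precedent for our first construction. In the other direction, subgradient methods tolerate sufficiently small errors when the optimum is sharp [6]. Smale [12] and Andrade, Frongillo and Piliouras [1] placed prescribed dynamics on attracting invariant sets of population models and games, and we borrow that form of statement.

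These works do not locate the limits of BPG. Its bias cannot be chosen freely by an adversary, since it arises only from the correlation between a fixed weight function and the gradient of a concave function. The question is how large and how persistent this correlation can be.

We give three results, in the setting of Section 2. First, every non-logistic exploration law admits a piecewise linear concave critic on which BPG diverges from every starting point. Second, we determine the exact threshold for divergence on Lipschitz critics with a sharp maximum. It is given by the isotonic regression of the BPG weight. Third, we determine the exact condition number up to which fixed-width BPG must converge on strongly concave critics. Both thresholds are worst cases over the action dimension.

## 2 BACKGROUND

### 2.1 Problem Formulation

Consider a continuous-armed bandit with a concave critic $Q:\mathbb R^D\to\mathbb R$ maximized at $a_*$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For finite $\lambda,\kappa\ge1$, the critic is

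- **$\lambda$-sharp** if, for some $\gamma>0$, it is $\lambda\gamma$-Lipschitz and $Q(a_*)-Q(a)\ge\gamma|a-a_*|$ for all $a$;
- **$\kappa$-conditioned** if it is $C^2$ and $mI\preceq-\nabla^2Q\preceq\kappa mI$ for some $m>0$.

The policy samples $a=\mu+\sigma Z$. The coordinates of $Z$ are independent copies of a variable $\xi$ with distribution function $F$ and a continuous, positive, even density $p$. The mean $\mu$ is learned, and the width $\sigma>0$ follows a schedule.

### 2.2 Continuous Bootstrapped Policy Gradient

Eq (9) of [14] multiplies $\partial_iQ(a)$ by the derivative in $\mu_i$ of $\log\frac{1-F}{F}$, evaluated at $(a_i-\mu_i)/\sigma$. This derivative is $w(Z_i)/\sigma$, where

$$w=\frac{p}{F(1-F)}.$$

We assume $\mathbb E[(1+\xi^2)(1+w(\xi)^2)]<\infty$, which holds for the Gaussian, Laplace and logistic laws. Let $W=W(Z)=\operatorname{diag}(w(Z_i))$. Absorbing $1/\sigma_t$ into the step size, the algorithm is

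$$\mu_{t+1}=\mu_t+\eta_tg_t,\qquad g_t=W(Z^t)\nabla Q(\mu_t+\sigma_tZ^t),\tag{1}$$

with independent samples $Z^t$. The gradient exists almost surely. The **mean field** is

$$v_\sigma(\mu)=\mathbb E[W\nabla Q(\mu+\sigma Z)].$$

A **standard schedule** consists of deterministic positive sequences with $\sigma_t$ nonincreasing and

$$\sum\eta_t=\infty,\qquad\sum\eta_t^2<\infty,\qquad\eta_t/\sigma_t\to0.$$

For example, take $\eta_t=1/t$ with $\sigma_t=1$ or $\sigma_t=t^{-1/2}$.

Let $\mathbb E_t$ denote expectation given the history before $Z^t$. We use the Robbins–Siegmund theorem [9] in the following form. If $\Lambda_t,B_t\ge0$ are adapted and $\mathbb E_t\Lambda_{t+1}\le(1+C\eta_t^2)\Lambda_t-B_t+C\eta_t^2$, then almost surely $\Lambda_t$ converges and $\sum B_t<\infty$.

### 2.3 Constants of the Exploration Law

Moments of functions on $\mathbb R$ are taken under $F$. Define

$$\bar w=\mathbb Ew,\qquad\omega=\sqrt{\mathbb Ew^2},\qquad s=\sup\{\operatorname{Cov}(w,f):f\text{ nonincreasing},\ \operatorname{Var}f\le1\}.$$

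Equivalently, $s$ is the norm of the $L^2(F)$ projection of $w-\bar w$ onto the nonincreasing functions, known as its isotonic regression [2]. The two thresholds are

$$\lambda_c=\sqrt{1+\frac{\bar w^2}{s^2}},\qquad\kappa_c=\frac{\omega+\bar w}{\omega-\bar w}.\tag{2}$$

**Proposition 2.1.**

1. *Every nonincreasing $f\in L^2(F)$ satisfies $|\operatorname{Cov}(w,f)|\le s\sqrt{\operatorname{Var}f}$. The inequality is strict if $s>0$ and $f$ takes exactly two values, up to null sets.*
2. *Each of $\lambda_c$ and $\kappa_c$ is infinite if and only if $F$ is logistic.*

The proof is in Appendix C. For logistic $F$ the weight is constant, so Eq (1) is the reparameterized policy gradient [4] up to a constant factor.

## 3 CRITICS WITH A SHARP MAXIMUM

### 3.1 Motivation

Each coordinate of $g_t$ has the sign of the corresponding partial derivative at the sampled action. Near a ridge, however, large partial derivatives of opposite signs ought to cancel on average. The weights spoil the cancellation, and the remainder can push the policy along the ridge.

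For example, let $\bar a=(a_1+a_2+a_3)/3$ and

$$Q(a)=\min(a_1,a_2,a_3)-\bar a-\frac{|\bar a|}{50}.\tag{3}$$

This critic is concave and has its unique maximum at $0$. Under Gaussian exploration around a point of the diagonal, the smallest coordinate receives an above-average weight in expectation. All three coordinates therefore drift upward. Reducing $\sigma$ does not remove the drift, because the critic is positively homogeneous.

### 3.2 Rank-Weighted Critics

Let $e=D^{-1/2}(1,\dots,1)$, and let $P$ project onto $e^\perp$. Take a nonzero vector $c$ with $c_1\ge\dots\ge c_D$ and $\sum c_k=0$. Writing $a_{(1)}\le\dots\le a_{(D)}$ for the sorted coordinates, define the ordered weighted sum (cf. [13])

$$\phi(a)=\sum_kc_ka_{(k)}=\min_\pi\sum_ic_{\pi(i)}a_i=-\sum_{k<D}(c_1+\dots+c_k)(a_{(k+1)}-a_{(k)}).$$

The second equality, where $\pi$ ranges over permutations, is the rearrangement inequality. The third is summation by parts. Thus $\phi$ is concave and depends only on $Pa$. The partial sums are positive, so $\phi(a)\le-\delta|Pa|$ for some $\delta>0$. Almost everywhere, $\partial_i\phi(a)=c_{r_i(a)}$, where $r_i(a)$ is the rank of $a_i$.

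Define

$$u(x)=\mathbb E[W\nabla\phi(x+Z)],\qquad\beta=e\cdot u(0)=\sqrt D\,\mathbb E[w(Z_1)c_{r_1(Z)}].$$

The field $u$ is bounded, and it is continuous by dominated convergence. We first show that it pulls the policy toward the diagonal.

**Lemma 3.1.** *For every $\varrho>0$ there is $\varepsilon_\varrho>0$ such that $u(x)\cdot x\le-\varepsilon_\varrho|x|$ whenever $x\perp e$ and $|x|\ge\varrho$.*

*Proof.* Suppose $x_i\ge x_j$, and obtain $x'$ by swapping these coordinates. Exchangeability gives $u_j(x)=u_i(x')$, so

$$u_j(x)-u_i(x)=\mathbb E\big[w(Z_i)(c_{r_i(x'+Z)}-c_{r_i(x+Z)})\big].\tag{4}$$

Passing from $x'$ to $x$ raises coordinate $i$ and lowers coordinate $j$. The rank of $i$ cannot fall, so the integrand is nonnegative.

Now let $x_i$ be a largest coordinate and $x_j$ a smallest. Since $x_i-x_j\ge|x|/\sqrt D$, the indices split into a high group containing $i$ and a low group containing $j$, with values separated by at least $\varrho'=\varrho D^{-3/2}$. Consider the event that

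- $|Z_l|<\varrho'/2$ for every $l$,
- $Z_l<Z_i$ for every high index $l\ne i$, and
- $Z_l>Z_i$ for every low index $l$.

On this event, $r_i(x+Z)=D$ and $r_i(x'+Z)=1$. There are finitely many such events, each of positive probability, and $c_1>c_D$. For this pair, Eq (4) is therefore at least a positive constant independent of $x$. The lemma follows from

$$u(x)\cdot x=\frac1D\sum_{k<l}(u_k(x)-u_l(x))(x_k-x_l),$$

in which every term is nonpositive. □

**Proposition 3.2.** *(Divergence from every start) Suppose $0<\gamma<\beta/\bar w$, and let $Q_0(a)=\phi(a)-\gamma|e\cdot a|$. For every standard schedule and every starting point, BPG on $Q_0$ satisfies $Q_0(\mu_t)\to-\infty$ almost surely.*

*Proof.* Write $x=P\mu$. By exchangeability,

$$v_1(\mu)=u(x)-\gamma\,\mathbb E[w(Z_1)\operatorname{sign}(e\cdot(\mu+Z))]\,e.$$

Set $d=(\beta-\gamma\bar w)/4>0$ and

$$V_\sigma(\mu)=e\cdot\mu-K\sqrt{\sigma^2+|P\mu|^2}.$$

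Then

$$\nabla V_1(\mu)\cdot v_1(\mu)\ge e\cdot u(x)-\gamma\bar w+K\frac{-u(x)\cdot x}{\sqrt{1+|x|^2}}.$$

Choose $\varrho>0$ so that $e\cdot u(x)\ge\beta-d$ for $|x|\le\varrho$. By Lemma 3.1, the last term is always nonnegative, and it is at least $K\varepsilon_\varrho\varrho/\sqrt{1+\varrho^2}$ for $|x|\ge\varrho$. Homogeneity gives $v_\sigma(\mu)=v_1(\mu/\sigma)$ and $\nabla V_\sigma(\mu)=\nabla V_1(\mu/\sigma)$. Since $u$ is bounded, every sufficiently large $K$ satisfies

$$\nabla V_\sigma(\mu)\cdot v_\sigma(\mu)\ge3d\quad\text{for all }\mu,\sigma.\tag{5}$$

Let $Y_t=V_{\sigma_t}(\mu_{t+1})-V_{\sigma_t}(\mu_t)$. Decreasing $\sigma$ increases $V_\sigma$, so

$$V_{\sigma_t}(\mu_t)\ge V_{\sigma_1}(\mu_1)+\sum_{k<t}Y_k.\tag{6}$$

We have $|\nabla V_\sigma|\le1+K$ and $\|\nabla^2V_\sigma\|\le K/\sigma$. The critic is Lipschitz, so $\mathbb E_t|g_t|^2\le M$ for a constant $M$. Taylor's theorem gives

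$$\mathbb E_tY_t\ge\eta_t\Big(\nabla V_{\sigma_t}(\mu_t)\cdot v_{\sigma_t}(\mu_t)-\frac{KM\eta_t}{2\sigma_t}\Big),\qquad\mathbb E_tY_t^2\le(1+K)^2M\eta_t^2.\tag{7}$$

Hence $\mathbb E_tY_t\ge d\eta_t$ for all large $t$. The martingale $\sum(Y_t-\mathbb E_tY_t)$ is bounded in $L^2$ and converges almost surely. By Eq (6), $e\cdot\mu_t\ge V_{\sigma_t}(\mu_t)\to\infty$. Finally, $Q_0(\mu_t)\le-\gamma\,e\cdot\mu_t$. □

**Corollary 3.3.** *With Gaussian exploration and the critic in Eq (3), $Q(\mu_t)\to-\infty$ almost surely, for every standard schedule and every starting point.*

*Proof.* Here $c=(2,-1,-1)/3$ and $\gamma=1/(50\sqrt3)$. Symmetry and the identity $(1-F)^2=(1-F)-F(1-F)$ give

$$\beta=\sqrt3\,\mathbb E\big[w\big((1-F)^2-\tfrac13\big)\big]=\sqrt3\Big(\frac{\bar w}6-\int p^2\Big).$$

For the standard Gaussian, $\int p^2=1/(2\sqrt\pi)$ and $\int F(1-F)=1/\sqrt\pi$. Cauchy–Schwarz gives $1=(\int p)^2\le\bar w\int F(1-F)$, so $\bar w\ge\sqrt\pi$. Therefore

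$$\frac\beta{\bar w}\ge\frac1{\sqrt3}\cdot\frac{\pi-3}{2\pi}>\frac1{50\sqrt3}.\qquad\square$$

### 3.3 Convergence Analysis

The critic in Eq (3) is much steeper across its ridge than along it. The following theorem identifies exactly how much imbalance divergence requires.

**Theorem 3.4.** *(Sharpness Threshold Theorem)*

1. *Let $\lambda\le\lambda_c$. For every $\lambda$-sharp critic in any dimension there is a constant $C$ such that, for every standard schedule and starting point,*
$$\limsup_t|\mu_t-a_*|\le C\lim_t\sigma_t\quad\text{almost surely}.$$
*In particular, $\mu_t\to a_*$ if $\sigma_t\to0$.*
2. *Let $\lambda>\lambda_c$. In some dimension there is a $\lambda$-sharp critic with the following property. For every standard schedule and every $\epsilon>0$, there is a nonempty open set of starting points from which $Q(\mu_t)\to-\infty$ with probability at least $1-\epsilon$.*
3. *If $F$ is not logistic, there is a piecewise linear critic, $\lambda$-sharp for some $\lambda$, on which $Q(\mu_t)\to-\infty$ almost surely for every standard schedule and every starting point.*

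The proof is in Appendix A. Concavity makes $\partial_iQ$ nonincreasing in $Z_i$, so only the monotone part of $w$ can correlate with it. This gives part 1. In high dimension, a rank-weighted critic can approximately realize any centered monotone profile while its gradient norm stays constant. This gives the matching part 2.

## 4 SMOOTH CRITICS WITH FIXED EXPLORATION

We now fix the width and ask whether smoothness and strong concavity make the algorithm settle. Let $B$ be the closed unit ball of $\mathbb R^n$.

**Theorem 4.1.** *(Condition Number Threshold Theorem) Fix $\sigma>0$, and consider standard schedules with $\sigma_t=\sigma$.*

1. *Let $\kappa\le\kappa_c$. For every $\kappa$-conditioned critic in any dimension, $v_\sigma$ has a unique zero $\mu_\sigma$, and $\mu_t\to\mu_\sigma$ almost surely from every start. Moreover, $|\mu_\sigma-a_*|\le C\sigma$, where $C$ depends only on $F,D,\kappa$.*
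2. *Let $\kappa>\kappa_c$, let $X$ be any smooth vector field on $\mathbb R^n$, and let $\epsilon>0$. There are a dimension $D$, a $C^\infty$ $\kappa$-conditioned critic, an injective linear map $\iota:\mathbb R^n\to\mathbb R^D$ and $\tau>0$ such that*
$$v_\sigma(\iota x)=\tau\,\iota\widetilde X(x),\qquad\|\widetilde X-X\|_{C^1(B)}\le\epsilon.$$
*Every solution of $\dot\mu=v_\sigma(\mu)$ approaches $\iota\mathbb R^n$ exponentially fast.*
3. *Let $\kappa>\kappa_c$. There are a $\kappa$-conditioned critic, a constant $C$ and a nonempty open set of starts from which $\mu_t$ has no limit with probability at least $1-C\sum\eta_t^2$.*

The proof is in Appendix B. Up to and including $\kappa_c$, the mean flow is a contraction. Immediately above $\kappa_c$, it can display any bounded behavior that persists under small $C^1$ perturbations, including attracting cycles and horseshoes.

## 5 NUMERICAL VALUES

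Table 1 evaluates Eq (2). The Gaussian entries come from numerical quadrature. For the Laplace law, $w=1/\max(F,1-F)$, which gives $\bar w=2\ln2$, $\omega^2=2$ and $s^2=8/\exp(1)-1-\bar w^2$. No proof uses these values.

**Table 1: Approximate thresholds for three exploration laws**

| Exploration | $\bar w$ | $\omega$ | $s$ | $\lambda_c$ | $\kappa_c$ |
|---|---|---|---|---|---|
| Gaussian | 1.806 | 1.829 | 0.186 | 9.8 | 164 |
| Laplace | 1.386 | 1.414 | 0.146 | 9.6 | 100 |
| Logistic | 1 | 1 | 0 | $\infty$ | $\infty$ |

## 6 DISCUSSION AND CONCLUSION

This paper gives the exact range of two convergence guarantees for continuous BPG. In our setting DPG is ordinary (super)gradient ascent, which converges for every $\lambda$ and $\kappa$. BPG matches that guarantee exactly when its exploration is logistic, so changing the noise distribution repairs the method. A larger batch does not, because our proofs use only the conditional mean of $g_t$ and a bound on its second moment.

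The quadratic benchmark in [14] could not reveal this behavior. For a quadratic critic, symmetry gives $v_\sigma=\bar w\nabla Q$.

Several restrictions should be kept in mind. The dimension of our near-threshold examples depends on the distance to the threshold, and we do not determine the thresholds for a fixed dimension. We do not treat separately learned coordinate widths or steps that are large relative to the width. The examples of Theorem 4.1 depend on $\sigma$, whereas each example of Theorem 3.4 works for all standard schedules.

## APPENDIX

## A PROOF OF THEOREM 3.4

**Proof of a positive drift.** Let $\lambda\le\lambda_c$ and $G=\lambda\gamma$. We claim that every concave $G$-Lipschitz function $q$ and every unit vector $\ell$ satisfy

$$\ell\cdot\mathbb E\nabla q(Z)\ge\gamma\quad\Longrightarrow\quad\ell\cdot\mathbb E[W\nabla q(Z)]>0.\tag{8}$$

Put $\bar g=\mathbb E\nabla q(Z)$ and $f_i(z)=\mathbb E[\partial_iq(Z)\mid Z_i=z]$. Each $f_i$ is nonincreasing, by concavity and independence. We have $\mathbb E[W\nabla q]=\bar w\bar g+b$, where $b_i=\operatorname{Cov}(w,f_i)$.

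The claim is immediate if $b=0$. Otherwise $s>0$, and

$$|b|^2\le s^2\sum_i\operatorname{Var}f_i\le s^2\sum_i\operatorname{Var}\partial_iq(Z)\le s^2(G^2-|\bar g|^2).$$

The three inequalities come from Proposition 2.1, conditional Jensen and the Lipschitz bound, in that order.

They cannot all be equalities. Equality in the last two forces $\partial_iq(Z)=f_i(Z_i)$ and $\sum_if_i(Z_i)^2=G^2$ almost surely. By independence, each $f_i^2$ is then constant. Some $f_i$ is nonconstant because $b\ne0$, and this $f_i$ takes exactly two values. Proposition 2.1 then makes the first inequality strict.

Since $|\bar g|\ge\gamma$, we obtain

$$\ell\cdot(\bar w\bar g+b)>\gamma\big(\bar w-s\sqrt{\lambda^2-1}\big)\ge0.$$

This proves Eq (8).

**Proof of part 1.** Write $r=|a_*-\mu|$ and $\ell=(a_*-\mu)/r$. Concavity and sharpness give $\nabla Q(a)\cdot(a_*-a)\ge\gamma|a_*-a|$. Averaging over $a=\mu+\sigma Z$ and using $\mathbb E|a_*-a|\ge r$, we get

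$$\ell\cdot\mathbb E\nabla Q(\mu+\sigma Z)\ge\gamma-G\sigma\,\mathbb E|Z|/r.\tag{9}$$

We claim that there are $C,d>0$ such that $\ell\cdot v_\sigma(\mu)\ge d$ whenever $r\ge C\sigma$. If not, choose pairs $(\mu^k,\sigma^k)$ with $r^k/\sigma^k\ge k$ and $\ell^k\cdot v_{\sigma^k}(\mu^k)<1/k$. The functions

$$q_k(z)=\big(Q(\mu^k+\sigma^kz)-Q(\mu^k)\big)/\sigma^k$$

are concave and $G$-Lipschitz, and they vanish at $0$. Along a subsequence, $q_k\to q$ locally uniformly and $\ell^k\to\ell$. Gradients of convergent finite concave functions converge almost everywhere [10, Theorem 24.5]. By dominated convergence and Eq (9), the limit $(q,\ell)$ contradicts Eq (8).

Fix $\varrho>C\lim\sigma_t$, and let $\Lambda(\mu)=(|\mu-a_*|-\varrho)_+^2$. Its gradient is $-2\sqrt\Lambda\,\ell$ and is $2$-Lipschitz. With $\mathbb E_t|g_t|^2\le M$, we have for all large $t$

$$\mathbb E_t\Lambda(\mu_{t+1})\le\Lambda(\mu_t)-2d\eta_t\sqrt{\Lambda(\mu_t)}+M\eta_t^2.$$

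The Robbins–Siegmund theorem and $\sum\eta_t=\infty$ give $\Lambda(\mu_t)\to0$ almost surely. Letting $\varrho$ decrease to $C\lim\sigma_t$ proves part 1.

**Proof of part 3.** Here $s>0$. By truncation, mollification and normalization, choose a bounded, continuous, nonincreasing $f$ with $\mathbb Ef=0$, $\mathbb Ef^2=1$ and $\mathbb E[wf]$ as close to $s$ as desired. The function $\tilde f=f\circ F^{-1}$ extends continuously to $[0,1]$. Set

$$c_k=\frac{\tilde f(k/D)-m_D}{\sqrt D},\qquad m_D=\frac1D\sum_k\tilde f(k/D).$$

As $D\to\infty$, Riemann sums give $m_D\to0$ and $|c|\to1$. The law of large numbers gives $r_1(Z)/D\to F(Z_1)$. By dominated convergence,

$$\beta=\mathbb E\big[w(Z_1)\big(\tilde f(r_1(Z)/D)-m_D\big)\big]\to\mathbb E[wf].$$

Thus $\beta/|c|$ can be made arbitrarily close to $s$. In particular we can have $\beta>0$, and Proposition 3.2 applies. Its critic is sharp because $Q_0(a)\le-\min(\delta,\gamma)|a|$.

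**Proof of part 2.** Since $\lambda>\lambda_c$, the preceding construction provides $c$ and $0<\gamma<\beta/\bar w$ with $\sqrt{1+|c|^2/\gamma^2}\le\lambda$. Define

$$Q(a)=\min\{Q_0(a),-\gamma|a|\}.$$

Because $\nabla\phi\perp e$, this concave function is $\sqrt{|c|^2+\gamma^2}$-Lipschitz. It is therefore $\lambda$-sharp, with $a_*=0$.

Take $d$ and $V_\sigma$ from Proposition 3.2, with $K\ge\gamma/\delta$. On the open cone $e\cdot a>K|Pa|$,

$$\gamma(|a|-e\cdot a)\le\frac{\gamma|Pa|^2}{2\,e\cdot a}\le\delta|Pa|\le-\phi(a),$$

so $Q=Q_0$ there.

If $V_\sigma(\mu)\ge L\sigma$ and $|Z|<L/(1+K)$, then $\mu+\sigma Z$ lies in this cone. At such $\mu$, the mean fields of $Q$ and $Q_0$ differ by at most

$$2\lambda\gamma\,\mathbb E\big[\|W\|\,\mathbf 1\{|Z|\ge L/(1+K)\}\big].$$

Choose $L$ so that this is at most $d/(1+K)$. By Eq (5), the mean field of $Q$ satisfies $\nabla V_\sigma\cdot v_\sigma\ge2d$ wherever $V_\sigma\ge L\sigma$.

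Eqs (6) and (7) also hold for $Q$. Hence there is a deterministic $t_0$ such that $\mathbb E_tY_t\ge d\eta_t$ whenever $t\ge t_0$ and $V_{\sigma_t}(\mu_t)\ge L\sigma_1$. By Eq (7) and Doob's inequality,

$$S=\sum_{k<t_0}|Y_k|+\sup_t\Big|\sum_{t_0\le k<t}(Y_k-\mathbb E_kY_k)\Big|$$

has expectation at most a constant $C'$ independent of the start.

Start in the nonempty open set $V_{\sigma_1}>L\sigma_1+C'/\epsilon$. With probability at least $1-\epsilon$, we have $S\le C'/\epsilon$. On that event, induction using Eq (6) gives

$$V_{\sigma_t}(\mu_t)\ge L\sigma_1+d\sum_{t_0\le k<t}\eta_k\qquad(t\ge t_0).$$

Thus $|\mu_t|\to\infty$ and $Q(\mu_t)\to-\infty$. □

## B PROOF OF THEOREM 4.1

Replacing $Q$ by $\sigma^{-2}Q(\sigma\,\cdot)$ reduces the theorem to $\sigma=1$. Write $v=v_1$. This field is Lipschitz and $C^1$, with Jacobian $\mathbb E[W\nabla^2Q(\mu+Z)]$.

**Proof of part 1.** We use an averaged form of the operator-angle argument for products of positive operators [3]. Let $\omega_k$ be the maximum of $\mathbb E|W\Delta|$ over unit vectors $\Delta\in\mathbb R^k$. Jensen's inequality gives $\omega_k\le\omega$. If $F$ is not logistic, $|W\Delta|^2=\sum\Delta_i^2w(Z_i)^2$ is nonconstant for every unit $\Delta$, so $\omega_k<\omega$ by compactness.

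Suppose $\Delta=\mu-\mu'$ has at most $k$ nonzero coordinates. Then $\nabla Q(\mu+Z)-\nabla Q(\mu'+Z)=-H\Delta$, where the averaged negative Hessian $H$ satisfies

$$\big\|H-\tfrac{m(\kappa+1)}2I\big\|\le\tfrac{m(\kappa-1)}2.$$

Taking the inner product with $W\Delta$ and averaging gives

$$(v(\mu)-v(\mu'))\cdot\Delta\le-\frac m2\big[(\kappa+1)\bar w-(\kappa-1)\omega_k\big]|\Delta|^2.\tag{10}$$

For $\kappa\le\kappa_c$, the bracket is positive for every $k$. Taking $k=D$ shows that the flow of $v$ is a strict contraction, so it has a unique equilibrium $\mu_\sigma$.

The moment assumption gives $\mathbb E_t|g_t|^2\le C(1+|\mu_t-\mu_\sigma|^2)$. By Eq (10), the Robbins–Siegmund theorem applies to $|\mu_t-\mu_\sigma|^2$ and shows that it tends to zero. The distance bound follows from Eq (10) and $|v(a_*)|\le\kappa m\,\mathbb E[\|W\||Z|]$.

**Proof of part 2.** The bracket in Eq (10) with $k=2$ is positive at $\kappa_c$. By decreasing $\kappa>\kappa_c$, we may assume it remains positive.

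*Step 1: a function of $2n$ variables.* Approximate $(w-\bar w)/\sqrt{\operatorname{Var}w}$ in $L^2(F)$ by a function $\psi$ that is a constant plus a compactly supported smooth function. Normalize it so that $\mathbb E\psi=0$ and $\mathbb E\psi^2=1$. Let $\Psi'=\psi$ with $\mathbb E\Psi=0$, and put $s_1=\mathbb E[w\psi]>0$. Define $\kappa_1>1$ by

$$\frac{2\sqrt{\kappa_1}}{\kappa_1-1}=\frac{s_1}{\bar w}.$$

As $s_1\to\sqrt{\omega^2-\bar w^2}$, we have $\kappa_1\to\kappa_c$. We can therefore fix $\psi$ with $\kappa_1<\kappa$, and then fix $\delta>0$ with

$$1+(\kappa_1-1+\delta)(1+\delta)<\kappa\big(1-\delta(1+\delta)\big).\tag{11}$$

For a function $h(y,z)$ on $\mathbb R^n\times\mathbb R^n$, write

$$\mathcal Lh(x)=\bar w\nabla_yh(x,0)+s_1\nabla_zh(x,0).$$

The quadratic

$$h_0(y,z)=\frac{\kappa_1-1}{2(\kappa_1+1)}\,|y-\sqrt{\kappa_1}\,z|^2$$

has Hessian eigenvalues $0$ and $\kappa_1-1$, and it satisfies $\mathcal Lh_0(x)=-\bar wx$.

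Take a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For small $\nu>0$, put $\zeta=\theta(\nu\log(1+|y|^2+|z|^2))$. Its derivatives of order $k=1,2$ are $O(\nu(1+|y|+|z|)^{-k})$. Hence $\nabla^2(\zeta h_0)=\zeta\nabla^2h_0+O(\nu)$ uniformly.

Let $h_1$ be smooth, compactly supported and equal to $z\cdot X(y)$ near $B\times\{0\}$. For sufficiently small $\nu,\tau>0$, the compactly supported function $h=\zeta h_0-(\tau/s_1)h_1$ satisfies

$$-\delta I\preceq\nabla^2h\preceq(\kappa_1-1+\delta)I,\qquad-\bar wx-\mathcal Lh(x)=\tau X(x)\ \text{ near }B.\tag{12}$$

All these choices are now fixed.

*Step 2: the critic.* Split $D=nN$ coordinates into blocks $I_1,\dots,I_n$ of size $N$. Put

$$R=N^{1/4},\qquad e_j=N^{-1/2}\mathbf 1_{I_j},\qquad\iota x=R\sum_jx_je_j.$$

Define $\Gamma(a)=(y,z)$ by

$$y_j=R^{-3}\sum_{i\in I_j}a_i,\qquad z_j=R^{-3}\sum_{i\in I_j}\Psi(a_i).$$

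Its Jacobian is $U(a)^\top/R$, where $U$ has the $2n$ columns $e_j$ and $\operatorname{diag}(\psi(a_i))e_j$. The norm of $U$ is bounded independently of $N$.

Fix a smooth $[0,1]$-valued function $\chi_0$ on $2n\times2n$ matrices, equal to $1$ near $I$ and supported in $\|T-I\|\le\delta$. Let $\chi(a)=\chi_0(U^\top U)$ and

$$Q(a)=-\tfrac12|a|^2-R^2\chi(a)h(\Gamma(a)).$$

The nonconstant entries of $U^\top U$ are block averages of $\psi(a_i)$ or $\psi(a_i)^2$. Thus $|\nabla\chi|=O(R^{-2})$ and $\|\nabla^2\chi\|=O(R^{-4})$. Also $\|\nabla^2z_j\|=O(R^{-3})$. The product rule gives

$$\begin{aligned}-\nabla Q&=a+R\chi\,U\nabla h(\Gamma)+O(1),\\-\nabla^2Q&=I+\chi\,U\nabla^2h(\Gamma)U^\top+O(1/R),\end{aligned}\tag{13}$$

with errors bounded in norm uniformly in $a$. Where $\chi\ne0$, we have $\|U\|^2\le1+\delta$. By Eqs (11)–(13), $Q$ is $\kappa$-conditioned for large $N$.

*Step 3: the attracting subspace.* The critic is invariant under permutations within blocks, so $v$ commutes with them. Hence $v$ maps $\iota\mathbb R^n$ into itself, which defines $\widetilde X$.

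Apply Eq (10) to $\mu$ and the vector obtained by swapping two coordinates $i,i'$ of one block. For a constant $d>0$, this gives

$$(v_i(\mu)-v_{i'}(\mu))(\mu_i-\mu_{i'})\le-d(\mu_i-\mu_{i'})^2.$$

Let $\Pi$ project onto $(\iota\mathbb R^n)^\perp$. Summing over such pairs yields

$$v(\mu)\cdot\Pi\mu\le-d|\Pi\mu|^2,\tag{14}$$

which proves exponential attraction.

*Step 4: the field on the subspace.* Evaluate $U,\Gamma,\chi$ at $a=\iota x+Z$. Eq (13) and $\mathbb E[\xi w(\xi)]=0$ give

$$\begin{aligned}\tau\widetilde X_j&=-\bar wx_j-\mathbb E\big[\chi\,(U^\top We_j)\cdot\nabla h(\Gamma)\big]+O(1/R),\\\tau\partial_l\widetilde X_j&=-\bar w\mathbf 1_{j=l}-\mathbb E\big[\chi\,(U^\top We_j)\cdot\nabla^2h(\Gamma)U^\top e_l\big]+O(1/R).\end{aligned}$$

In block $j$, we have $a_i=Z_i+x_j/R$. Since $\mathbb E\Psi=\mathbb E\psi=0$, Taylor's theorem gives $\mathbb E\Psi(a_i)=O(R^{-2})$. So $\Gamma$ has mean $(x,0)+O(1/R)$ and coordinate variances $O(R^{-2})$.

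The nonconstant entries of $U^\top U$ and $U^\top We_j$ are averages of independent variables with bounded second moments. Write $\mathbf e_j$ for the standard basis of $\mathbb R^n$. As $N\to\infty$, in $L^2$ and uniformly for $x\in B$,

$$\Gamma\to(x,0),\quad U^\top U\to I,\quad U^\top We_j\to(\bar w\mathbf e_j,s_1\mathbf e_j),\quad U^\top e_l\to(\mathbf e_l,0).$$

The functions $\chi_0,\nabla h,\nabla^2h$ are bounded and Lipschitz, so both expectations converge uniformly. Therefore $\tau\widetilde X\to-\bar wx-\mathcal Lh=\tau X$ in $C^1(B)$. Taking $N$ large proves part 2.

**Proof of part 3.** Apply part 2 with $n=2$, $\epsilon=1/100$ and

$$X(x)=-q(x)x+(-x_2,x_1),\qquad q(x)=|x|^2-\tfrac14.$$

On $|q|\le1/8$, we have $|X|\ge|x|>\epsilon$, so $\widetilde X\ne0$. On $1/16\le|q|\le1/8$,

$$q\,x\cdot\widetilde X\le-|q||x|\big(|q||x|-\epsilon\big)<0.$$

Write $\mu=\iota x+\Pi\mu$, and set $\Lambda=(|q(x)|-1/16)_+^2+|\Pi\mu|^2$. By continuity and Eq (14), there is $\varrho>0$ such that $v\ne0$ and $\nabla\Lambda\cdot v\le0$ on the compact set $\mathcal S=\{\Lambda\le\varrho\}$.

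Compose $\Lambda$ with a smooth nondecreasing function equal to $0$ below $\varrho/2$ and to $1$ above $\varrho$. The result $\widetilde\Lambda$ has a globally Lipschitz gradient. While $\mu_t\in\mathcal S$,

$$\mathbb E_t\widetilde\Lambda(\mu_{t+1})\le\widetilde\Lambda(\mu_t)+C\eta_t^2.$$

Start in $\{\Lambda<\varrho/2\}$ and stop at the first exit from $\mathcal S$. Since $\widetilde\Lambda=1$ at exit, the probability of ever exiting is at most $C\sum\eta_t^2$.

The stopped martingale $\sum\eta_t(g_t-v(\mu_t))$ is bounded in $L^2$ and converges almost surely. If the iterates stayed in $\mathcal S$ and converged, then $\sum\eta_tv(\mu_t)$ would converge too. This is impossible, because $v$ is nonzero at the limit and $\sum\eta_t=\infty$. □

## C PROOF OF PROPOSITION 2.1

**Proof of part 1.** The upper bound on the covariance is the definition of $s$. The map $f(z)\mapsto-f(-z)$ preserves monotonicity and variance. It reverses the covariance because $w$ and $p$ are even, which gives the lower bound.

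Suppose $s>0$ and a two-valued $f$ attains equality. After reflection and normalization, $\mathbb Ef=0$, $\mathbb Ef^2=1$ and $\mathbb E[wf]=s$. Say $f$ drops from $f_-$ to $f_+<f_-$ at $z_0$.

If $f+tk$ is nonincreasing up to null sets for small $t>0$, differentiating the inequality at $t=0$ gives $\mathbb E[(w-\bar w-sf)k]\le0$. Apply this to $k=-\mathbf 1_{(z_0-\epsilon,z_0)}$ and $k=\mathbf 1_{(z_0,z_0+\epsilon)}$, and let $\epsilon\to0$. Continuity of $w$ yields $sf_-\le w(z_0)-\bar w\le sf_+$, a contradiction.

**Proof of part 2.** We have $\omega=\bar w$ exactly when $w$ is constant, and a constant $w$ gives $s=0$. Conversely, if $s=0$, part 1 applied to indicators of half-lines gives $\int_{-\infty}^z(w-\bar w)p=0$ for all $z$. So $w$ is constant. Finally, $w=(\log\frac F{1-F})'$ is constant exactly when $F$ is logistic. □

## REFERENCES

[1] Gabriel P. Andrade, Rafael Frongillo, and Georgios Piliouras. 2021. Learning in matrix games can be arbitrarily complex. In *COLT*. arXiv:2103.03405.

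[2] Richard E. Barlow, David J. Bartholomew, J. M. Bremner, and H. D. Brunk. 1972. *Statistical Inference under Order Restrictions*. Wiley.

[3] Karl Gustafson. 1968. The angle of an operator and positive operator products. *Bulletin of the American Mathematical Society* 74, 488–492.

[4] Nicolas Heess, Greg Wayne, David Silver, Timothy Lillicrap, Yuval Tassa, and Tom Erez. 2015. Learning continuous control policies by stochastic value gradients. In *Advances in Neural Information Processing Systems*.

[5] Sai Praneeth Karimireddy, Quentin Rebjock, Sebastian U. Stich, and Martin Jaggi. 2019. Error feedback fixes SignSGD and other gradient compression schemes. In *ICML*. arXiv:1901.09847.

[6] Angelia Nedić and Dimitri P. Bertsekas. 2010. The effect of deterministic noise in subgradient methods. *Mathematical Programming* 125, 75–99.

[7] Chris Nota and Philip S. Thomas. 2020. Is the policy gradient a gradient? In *AAMAS*. arXiv:1906.07073.

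[8] Sashank J. Reddi, Satyen Kale, and Sanjiv Kumar. 2018. On the convergence of Adam and beyond. In *ICLR*.

[9] Herbert Robbins and David Siegmund. 1971. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press, 233–257.

[10] R. Tyrrell Rockafellar. 1970. *Convex Analysis*. Princeton University Press.

[11] David Silver, Guy Lever, Nicolas Heess, Thomas Degris, Daan Wierstra, and Martin Riedmiller. 2014. Deterministic policy gradient algorithms. In *ICML*.

[12] Stephen Smale. 1976. On the differential equations of species in competition. *Journal of Mathematical Biology* 3, 5–7.

[13] Ronald R. Yager. 1988. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. *IEEE Transactions on Systems, Man, and Cybernetics* 18, 183–190.

[14] Yaqian Zhang and Wooi-Boon Goh. 2019. Bootstrapped policy gradient for difficulty adaptation in intelligent tutoring systems. In *AAMAS*.
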